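# EXACT CONIC FORMULATIONS OF THE CONVEX ENVELOPE IN MINIMAX LINEAR FRACTIONAL PROGRAMMING CAN REQUIRE EXPONENTIAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Branch-and-bound algorithms for minimax linear fractional programming relax the maximum of $p$ linear ratios over a polytope with $n$ variables and $m$ inequalities. The strongest convex relaxation is the convex envelope, and we study the size of its exact conic formulations. Only the entries of semidefinite blocks of order at least three are counted. Linear, second-order, exponential and power cone constraints are free, and so is finite branching. For $p\ge8$, $n\ge11$ and $m\ge2n$, the worst-case size lies between $(m/n)^{n/2-5}$ and $2^{O(n+p)}(m/n)^{n/2+1}$. For $p\ge6$, an instance on the unit cube requires size $2^{\lfloor p/2\rfloor-2}$, although linear optimization over the epigraph of its envelope takes polynomial time. For $p\ge3$, the block order needed in the worst case is exactly $\lfloor(p+3)/2\rfloor$. The lower bounds concern exact formulations only.

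**Key words:** *minimax linear fractional programming, convex envelope, semidefinite relaxation, extension complexity, branch-and-bound*

**Mathematics Subject Classification:** *90C22, 90C26, 90C32*

## 1 Introduction

The subject of this paper is the minimax linear fractional programming problem

$$
\text{(MLFP)}:\quad \min_{x\in D}\ \Psi(x),\qquad \Psi(x)=\max\left\{\frac{f_1(x)}{q_1(x)},\dots,\frac{f_p(x)}{q_p(x)}\right\},
$$

where $D\subset R^n$ is a nonempty polytope given by $m$ inequalities (sign constraints included), the functions $f_i,q_i$ are affine, and $q_i>0$ on $D$.

Methods for (MLFP) include parametric algorithms [6], interior-point algorithms [12] and branch-and-bound algorithms [16, 17]. Jiao, Ma and Shang [17] rewrite the problem with $p$ bilinear equations and relax each equation by two linear inequalities. The error of their relaxation tends to zero as a box in the image space of the ratios shrinks. We ask what it costs to strengthen this relaxation as far as possible, that is, to replace it by the convex envelope of $\Psi$. Since $\Psi$ is quasiconvex, minimizing it alone is easy. Its envelope matters when $\Psi$ is one term of a larger model.

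Several related convex hulls have exact descriptions. Tawarmalani and Sahinidis [26] gave semidefinite formulations for a single fractional term over a box. Santana and Dey [23] proved that one quadratic equation over a polytope has a second-order cone representable hull. He, Liu and Tawarmalani [14] connected hulls of ratios with moment hulls. Dey and Khajavirad [7] gave exact formulations for a class of box-constrained quadratic programs. The formulations in [7, 23] can have exponential size. Moreover, by a result of Matsui [20], optimization over the hull of one ratio on a general polytope is NP-hard; see [14].

Unconditional lower bounds for semidefinite formulations fall into three groups.

- Lee, Raghavendra and Steurer [19] proved superpolynomial bounds for combinatorial polytopes. Exponential bounds have recently followed [18, 28], including one for the perfect matching polytope [22]. Bounds for polytopes say nothing when linear inequalities are free.
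- Fawzi and Safey El Din [11] bounded the matrix order below by a multiple of $\sqrt{\log d}$, where $d$ is an algebraic degree.
- Fawzi [9] and Averkov [2] bounded the order of the largest block, and Scheiderer [24] found convex semialgebraic sets with no semidefinite formulation.

In this paper we study the envelope along many rational curves at once. Expanding a sum-of-squares identity at a generic point is an idea of Scheiderer [24], and we use it in the analytic form given by Fawzi [10]. The new step is to force one Gram matrix entry on every curve, and then to bound the size by the rank of the forced values.

With size as in Definition 2.1, the contributions are as follows.

(1) For $p\ge8$, $n\ge11$ and $m\ge2n$, an explicit instance requires size greater than $(m/n)^{n/2-5}$. Enumerating the faces of $D$ always gives size at most $2^{O(n+p)}(m/n)^{n/2+1}$. Thus the exponent of $m$ is determined to within six, for all fixed $n$ and $p$ in this range.

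(2) For $p\ge6$, an instance on the unit cube with coefficients in $\{0,\pm1,2\}$ requires size at least $2^{\lfloor p/2\rfloor-2}$. Linear optimization over its hull takes polynomial time, so the obstruction is not computational hardness.

(3) Blocks of order $\lfloor(p+3)/2\rfloor$ always suffice. For every $p\ge3$, some instance requires this order.

Section 2 defines formulations and proves the upper bounds. Section 3 constructs the instances and proves the rank estimate. Section 4 derives the lower bounds. Section 5 gives examples and the scope of the results, and Section 6 concludes.

## 2 Equivalent Problem and Its Exact Relaxation

The equivalent problem used in [17] is

$$
\text{(EP1)}:\quad \min\ r\quad\text{s.t.}\quad y_i\le r,\quad y_iq_i(x)=f_i(x)\ \ (i=1,\dots,p),\quad x\in D .
$$

Its feasible set projects onto

$$
E=\{(x,r)\mid x\in D,\ f_i(x)\le rq_i(x),\ i=1,\dots,p\}.
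$$

Hence every convex relaxation of (EP1) projects onto a superset of $\operatorname{conv}E$, which is the epigraph of the convex envelope of $\Psi$.

We call the following closed cones *elementary*: $R_+$, the $2\times2$ positive semidefinite cone, the exponential cone, and the three-dimensional power cones. Second-order cones of any dimension can be expressed through them. A *block* is a positive semidefinite cone $S^k_+$ of order $k\ge3$. A *conic set* is an affine image of the intersection of an affine subspace with a finite product of elementary cones and blocks.

**Definition 2.1.** A *formulation* of a set $X$ is a finite family of conic sets $C_\tau$ such that

$$
X\subseteq\bigcup_\tau C_\tau\subseteq\operatorname{conv}X .
$$

If $k_1,\dots,k_N$ are the orders of all blocks used by the family, its *size* is $\sum_j k_j(k_j+1)/2$.

A family with one member is an exact conic description of $\operatorname{conv}X$. A larger family models the leaves of a branching tree whose relaxations together are at least as strong as the hull. A formulation of the feasible set of (EP1) projects to one of $E$, so our lower bounds apply to it too.

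We use two classical facts.

- A linear functional on polynomials of degree at most $e$ is integration against a nonnegative measure on a given compact interval if and only if two Hankel matrices are positive semidefinite. These matrices depend linearly on the functional and have order at most $\lfloor e/2\rfloor+1$. For $e=4$ their orders are 3 and 2 [25, Chapter 10].
- By the upper bound theorem [21], $D$ has at most $2^{n+1}\binom{m}{\lfloor n/2\rfloor}\le2^{n+1}(2\mathrm e\,m/n)^{n/2}$ nonempty faces.

The next construction combines disjunctive programming [3] with the moment description of rational curves [15].

**Theorem 2.2.** *For every instance of (MLFP), $\operatorname{conv}E$ has a semidefinite description with matrices of order at most $\lfloor(p+3)/2\rfloor$ and size at most $2^{O(n+p)}(m/n)^{n/2+1}$. In particular, it is second-order cone representable when $p\le2$.*

*Proof.* Let $U=\max_D\Psi$ and $E_U=E\cap\{r\le U\}$. Each slice of $E_U$ at a fixed $r$ is a polytope. A vertex of the slice lies in the relative interior of a face $\Phi$ of $D$, of some dimension $j\le p$. It is the unique point of the affine hull of $\Phi$ satisfying some $j$ of the equations $f_i=rq_i$.

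Fix $\Phi$ and these equations. By Cramer's rule their solution is $x(r)=g(r)/h(r)$, where $g$ is a polynomial vector, $h$ is a polynomial, and both have degree at most $p$. Whether $h(r)\ne0$ and $(x(r),r)\in E_U$ depends on the signs of at most $m+p+2$ polynomials of degree at most $p+1$. The admissible values of $r$ therefore form finitely many points and at most $(p+1)(m+p+2)$ bounded open intervals. Since $x(r)$ is bounded on each interval, we may cancel common factors and assume $h>0$ on its closure.

Thus $\operatorname{conv}E_U$ is the hull of finitely many points $w_i$ and closed arcs $(g_\alpha/h_\alpha,r)$. It follows that $\operatorname{conv}E$ consists of the points

$$
\sum_\alpha\bigl(\Lambda_\alpha(g_\alpha),\Lambda_\alpha(rh_\alpha)\bigr)+\sum_i\lambda_iw_i+(0,\lambda),
\qquad \sum_\alpha\Lambda_\alpha(h_\alpha)+\sum_i\lambda_i=1,
$$

where $\lambda,\lambda_i\ge0$ and $\Lambda_\alpha$ is integration against a nonnegative measure on the interval of arc $\alpha$.

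All degrees are at most $p+1$, so each arc needs two matrices of order at most $\lfloor(p+3)/2\rfloor$. Each face of $D$ contributes at most $2^p(p+1)(m+p+2)$ arcs. The bound on the number of faces, together with $m\le2^n(m/n)$, completes the proof. □

## 3 Instances and Their Local Analysis

We first factorize valid inequalities along curves and derive a rank estimate. We then construct the instances to which it applies. Matrix norms are Frobenius norms.

### 3.1 Factorization along curves

Fix a formulation of a set $X$, with blocks of orders $k_1,\dots,k_N$. Let $Z$ be a finite set and $I$ an open interval. Let $\Gamma_z:I\to X$, $z\in Z$, be maps with rational coordinate functions.

All these objects are definable in the real field with exponentiation and restricted analytic functions. In that structure, definable subsets of $R$ are finite unions of points and intervals, and definable functions of one variable are analytic outside a finite set [8]. The next lemma is a version of the factorization theorem of [13].

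**Lemma 3.1.** *There are an open interval $I_0\subseteq I$, analytic maps $A_{j,z}:I_0\to R^{k_j\times k_j}$, and finitely many analytic maps $Y_{i,z}:I_0\to R^3$ with the following property. For every affine function $\ell\ge0$ on $X$, there are $k_j\times k_j$ matrices $R_j$ and vectors $B_i$ such that, for all $z\in Z$ and $r\in I_0$,*

$$
\ell(\Gamma_z(r))=\sum_j\|R_jA_{j,z}(r)\|^2+\sum_iB_i^TY_{i,z}(r),\qquad B_i^TY_{i,z}(r)\ge0. \tag{3.1}
$$

*Proof.* Discard empty members of the family. Write $C_\tau=\pi_\tau(\mathcal L_\tau\cap K_\tau)$, where $K_\tau$ is the product cone, and add to $K_\tau$ one coordinate in $R_+$ fixed at 1. After shrinking $I$, each curve $\Gamma_z$ lies in a single set $C_{\tau(z)}$.

Take the preimage of $\Gamma_z(r)$ of least norm in $\mathcal L_{\tau(z)}\cap K_{\tau(z)}$. Let $A_{j,z}(r)$ be the positive semidefinite square root of its component in block $j$. Let $Y_{i,z}(r)$ be its component in elementary cone $i$, padded with zeros if necessary. For cones belonging to other members of the family, set these maps to zero. All the maps are definable, so they are analytic on some interval $I_0$.

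The function $\ell\circ\pi_\tau$ is nonnegative on $\mathcal L_\tau\cap K_\tau$. The smallest face of $K_\tau$ containing this set is a product of faces, and $\mathcal L_\tau$ meets its relative interior. Conic duality under Slater's condition therefore expresses $\ell\circ\pi_\tau$, on this set, as a sum of linear functionals, each nonnegative on one of those faces. The fixed coordinate absorbs the constant term.

A face of $S_+^k$ is the semidefinite cone on a subspace. Its functional is therefore represented by a matrix $R_j^TR_j$, and (3.1) follows. □

Call $t\in I_0$ *regular* if the following conditions hold.

**(a)** For all $i,z$, a function in the span of the components of $Y_{i,z}$ is determined by its derivatives of orders $0,1,2$ at $t$.

**(b)** For all $j,z$ and $l\ge0$, the matrix $[A_{j,z},A'_{j,z},\dots,A^{(l)}_{j,z}]$ has constant rank near $t$.

Each span in (a) has dimension at most three, and linearly independent analytic functions have a Wronskian that is not identically zero. An analytic matrix has its maximal rank outside a discrete set. Hence all but countably many points of $I_0$ are regular.

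### 3.2 A rank estimate

Fix a regular point $t$. Let $V$ be the linear space of functions on $Z$ of the form

$$
z\longmapsto\sum_j\operatorname{tr}\bigl(Q_jA_{j,z}(t)A''_{j,z}(t)^T\bigr),\qquad Q_j\text{ symmetric}.
$$

Its dimension is at most the size of the formulation.

**Lemma 3.2.** *For each $z\in Z$, let $F_z(\xi)$ be $\xi^4$ plus a polynomial of degree at most two. Suppose that for every sufficiently small $\delta>0$ there is an affine function $\ell_\delta\ge0$ on $X$ with*

$$
\ell_\delta(\Gamma_z(t+\rho))=\delta^4F_z(\rho/\delta)\qquad(z\in Z,\ t+\rho\in I_0). \tag{3.2}
$$

*Then some $\theta\in V$ satisfies $(\xi^2-\theta(z))^2\le F_z(\xi)$ for all $z\in Z$ and $\xi\in R$.*

*Proof.* Apply (3.1) to $\ell_\delta$. On a fixed compact neighborhood of $\rho=0$, the right side of (3.2) is bounded as $\delta\to0$. So is each term of (3.1).

Let $G_z(\rho)$ be the vector of all entries of the matrices $R_jA_{j,z}(t+\rho)$. Its entries are bounded and lie in a finite-dimensional space of analytic functions that does not depend on $\delta$. By equivalence of norms, their derivatives of any fixed order are bounded uniformly in $\delta$. Taylor's formula gives

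$$
\delta^{-2}G_z(\delta\xi)=e_0+e_1\xi+e_2\xi^2+O(\delta|\xi|^3),\qquad e_l=\frac{\delta^{l-2}}{l!}G_z^{(l)}(0).
$$

The squared norm of the left side is at most $F_z(\xi)$. Taking $\xi=0,\pm1$ shows that $e_0,e_1,e_2$ are bounded. Also, the function $z\mapsto\langle e_0,e_2\rangle$ belongs to $V$, with $Q_j=R_j^TR_j/(2\delta^2)$.

Next consider a term $\psi(\rho)=B_i^TY_{i,z}(t+\rho)$, with Taylor coefficients $\psi_l$. In the same way,

$$
0\le\delta^{-4}\psi(\delta\xi)=\sum_{l=0}^4\psi_l\delta^{l-4}\xi^l+O(\delta|\xi|^5)\le F_z(\xi).
$$

Evaluation at five points gives $\psi_l=O(\delta^{4-l})$ for $l\le4$. By (a), $\psi_3$ and $\psi_4$ are fixed linear combinations of $\psi_0,\psi_1,\psi_2$, so they are $O(\delta^2)$. The cubic and quartic terms above therefore tend to zero.

Pass to a sequence $\delta\to0$ along which all the rescaled coefficients converge, for all $z$. Keeping the notation $e_l$ for the limits, we obtain

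$$
F_z(\xi)=\|e_0+e_1\xi+e_2\xi^2\|^2+H_z(\xi),
$$

where $H_z\ge0$ has degree at most two. The coefficients of $\xi^4$ and $\xi^3$ give $\|e_2\|=1$ and $\langle e_1,e_2\rangle=0$.

Put $\theta(z)=-\langle e_0,e_2\rangle$. Since $V$ is closed, $\theta\in V$. Finally,

$$
\xi^2-\theta(z)=\langle e_0+e_1\xi+e_2\xi^2,\ e_2\rangle,
$$

and the Cauchy–Schwarz inequality proves the lemma. □

### 3.3 The instances

Let $P$ be a polytope, and let $c_1,\dots,c_\nu:P\to[0,1]$ be affine. The variables of the instance are

$$
(x_1,\dots,x_4,a_1,\dots,a_\nu,b_1,\dots,b_\nu)\in[0,1]^{4+2\nu},\qquad u\in P.
$$

Its objective is the maximum of the $2\nu+4$ ratios

$$
x_1,\quad\frac{2x_1-x_2}{2-x_1},\quad\frac{x_1+x_3}{1+x_2},\quad\frac{2x_1-x_4}{2-x_3},\quad
\frac{x_1+b_i}{1+c_i(u)},\quad\frac{2x_1-a_i}{2-b_i}\quad(1\le i\le\nu). \tag{3.3}
$$

All denominators lie in $[1,2]$. For $z\in P$ and $r\in[0,1]$, let $\Gamma_z(r)$ be the point with last coordinate $r$ and

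$$
u=z,\qquad x_l=r^l,\qquad b_i=rc_i(z),\qquad a_i=r^2c_i(z).
$$

Every ratio equals $r$ at this point, so $\Gamma_z(r)\in E$.

We call a function

$$
F(\xi,u)=\xi^4+\Bigl(\alpha_0+\sum_{i=1}^\nu\alpha_ic_i(u)\Bigr)\xi^2-\Bigl(\beta_0+\sum_{i=1}^\nu\beta_ic_i(u)\Bigr)\xi+\gamma
$$

*admissible* if $\alpha_i,\beta_i\ge0$ for $i\ge1$ and $F\ge0$ on $R\times P$.

**Lemma 3.3.** *Let $Z\subseteq P$ be finite, and let $I\subseteq(1/2,1)$ be an open interval. Consider a formulation of $E$, or of any subset of $E$ containing the arcs $\Gamma_z(I)$, $z\in Z$. There is a linear space $V$ of functions on $Z$, of dimension at most the size, such that for every admissible $F$ some $\theta\in V$ satisfies*

$$
|\xi^2-\theta(z)|\le\sqrt{F(\xi,z)}\qquad(z\in Z,\ \xi\in R). \tag{3.4}
$$

*Proof.* Let $X$ be the part of the given set on which $r=x_1$. Since $r\ge x_1$ throughout $E$, intersecting each $C_\tau$ with this hyperplane gives a formulation of $X$ of the same size. The arcs lie in $X$, and every point of $X$ satisfies

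$$
0\le r\le1,\quad x_2\ge r^2,\quad x_3\le rx_2,\quad x_4\ge rx_3,\quad b_i\le rc_i,\quad a_i\ge rb_i. \tag{3.5}
$$

Choose $t$ and $V$ as in Section 3.2. Expand $\delta^4F((r-t)/\delta,u)$ and replace the monomials $r^2,r^3,r^4,rc_i,r^2c_i$ by $x_2,x_3,x_4,b_i,a_i$, respectively. The result is an affine function $\ell_\delta$ that satisfies (3.2) with $F_z=F(\cdot,z)$. Direct expansion gives

$$
\begin{aligned}
\ell_\delta-\delta^4F\bigl(\tfrac{r-t}{\delta},u\bigr)={}&(x_4-rx_3)+(4t-r)(rx_2-x_3)\\
&+\bigl((r-2t)^2+2t^2+\alpha_0\delta^2\bigr)(x_2-r^2)\\
&+\sum_{i=1}^\nu\Bigl[\alpha_i\delta^2(a_i-rb_i)+\bigl(\alpha_i\delta^2(2t-r)+\beta_i\delta^3\bigr)(rc_i-b_i)\Bigr].
\end{aligned}
$$

By (3.5) and $t>1/2$, every term on the right is nonnegative on $X$ when $\delta$ is small. Hence $\ell_\delta\ge0$ on $X$, and Lemma 3.2 applies. □

## 4 Formulation Complexity Analysis

By (3.4), a point $\xi$ at which $F(\cdot,z)$ nearly vanishes forces $\theta(z)$ to be near $\xi^2$. We choose $F$ so that this point is $1$ for selected $z$, and is close to $0$ for all other $z$.

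**Theorem 4.1.** *For every $p\ge6$ there is an instance of (MLFP) on the unit cube of dimension $3\lfloor p/2\rfloor-2$, with coefficients in $\{0,\pm1,2\}$, such that:*

(i) *every formulation of $E$ has size at least $2^{\lfloor p/2\rfloor-2}$;*

(ii) *whether the minimum of a rational linear function over $\operatorname{conv}E$ is at most a given rational number can be decided in polynomial time.*

*Proof.* Use (3.3) with $\nu=\lfloor p/2\rfloor-2$, $P=[0,1]^\nu$ and $c_i(u)=u_i$. Repeat one ratio if $p$ is odd.

(i) Let $Z=\{0,1\}^\nu$. For $S\subseteq\{1,\dots,\nu\}$ and $M\ge4$, put

$$
F(\xi,u)=(\xi^2-1)^2+\frac8M+\sum_{i\in S}u_i\bigl(M^{2i}\xi^2-2M^i\xi\bigr).
$$

The term with index $i$ can be negative only if $0<M^i\xi<2$. If no such index exists, then $F\ge0$. Otherwise let $i$ be the largest one. Its term is at least $-1$, and each term with $j<i$ is at least $-4M^{j-i}$. Also $0<\xi<2/M$, so $(\xi^2-1)^2\ge1-8/M^2$. Hence

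$$
F\ge\frac8M-\frac8{M^2}-\frac4{M-1}>0.
$$

Thus $F$ is admissible. Let $\theta\in V$ satisfy (3.4).

If $z_i=0$ for all $i\in S$, then $\xi=1$ gives $|1-\theta(z)|\le\sqrt{8/M}$.

Otherwise, let $i$ be the largest index in $S$ with $z_i=1$, and take $\xi=M^{-i}$. The term with index $i$ equals $-1$, the other terms of the sum are nonpositive, and $(\xi^2-1)^2\le1$. Therefore $|\theta(z)|\le M^{-2}+\sqrt{8/M}$.

The space $V$ is closed and does not depend on $F$. Letting $M\to\infty$ shows that it contains $\prod_{i\in S}(1-z_i)$ for every $S$. These $2^\nu$ functions are linearly independent, which proves (i).

(ii) It suffices to optimize over $E$. If the coefficient of $r$ is negative, the problem is unbounded. Otherwise the minimum is attained.

Fix $(r,x_1)$ with $0\le x_1\le\min\{1,r\}$. The problem splits into $\nu+1$ linear programs, in the variables $(x_2,x_3,x_4)$ and $(a_i,b_i,u_i)$. Each has at most nine inequalities, and the last $\nu$ have identical constraints. Their basic solutions therefore come from a fixed finite list of rational functions of $(r,x_1)$.

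The signs of $O(\nu)$ bivariate polynomials of bounded degree determine which basic solutions are defined, feasible and optimal. On each sign class the total optimal value is a rational function of bounded degree, because its denominators come from a fixed list. In two variables, the sign classes can be enumerated, and each can be tested against the given number, in polynomial time [4]. □

For these instances Theorem 2.2 gives size $2^{O(p)}$, so their least size is $2^{\Theta(p)}$. We now keep the number of ratios fixed and let $P$ vary.

**Lemma 4.2.** *Let $v,w:P\to[0,1]$ be affine, with $w\ge v^2$ on $P$. Let $Z\subseteq P$ be a finite set on which $w=v^2$ and $v$ is injective. For the instance (3.3) with $\nu=2$, $c_1=w$ and $c_2=1-v$, every formulation of $E$ has size at least $|Z|$.*

*Proof.* Fix $z_0\in Z$ and put $\sigma=v(z_0)$. Choose $\omega>0$ such that each vertex of $P$ has either $v=\sigma$ or $|v-\sigma|\ge\omega$. For $M>0$, let $\eta=8/(M\omega)^2$ and

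$$
F=(\xi^2-1)^2+\eta+M^2(w-2\sigma v+\sigma^2)\xi^2+2M(v-\sigma)\xi .
$$

Here $\alpha_1=M^2$, $\alpha_2=2\sigma M^2$, $\beta_1=0$ and $\beta_2=2M$, all nonnegative.

Since $F$ is affine in $u$, it suffices to check $F\ge0$ at the vertices of $P$. With $d=M(v-\sigma)$, we have

$$
F\ge(\xi^2-1)^2+\eta+d^2\xi^2+2d\xi=\xi^4-2\xi^2+\eta+(d\xi+1)^2, \tag{4.1}
$$

with equality on $Z$. If $d=0$ or $|d\xi|\ge2$, the middle expression is nonnegative. Otherwise, at a vertex, $2\xi^2<8/d^2\le\eta$, and the last expression is nonnegative. Thus $F$ is admissible.

Let $\theta\in V$ satisfy (3.4). At $z_0$ we have $F(1,z_0)=\eta$. At any other $z\in Z$, (4.1) gives $F(-1/d,z)\le\eta$ for large $M$. As $M\to\infty$, it follows that $\theta(z_0)\to1$ and $\theta(z)\to0$ for $z\ne z_0$. Hence $V$ contains the indicator function of every point of $Z$. □

The next polytope has many contact points with the parabola. It is a base-$s$ form of the sawtooth construction for the square [27], and is related to the constructions in [1, 5].

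**Lemma 4.3.** *For integers $s\ge3$ and $L\ge1$, there are $P,v,w,Z$ as in Lemma 4.2 such that $P\subseteq[0,1]^{2L+1}$ is given by at most $L(2s-2)$ inequalities and $|Z|=s^L+1$.*

*Proof.* Let

$$
T=\operatorname{conv}\{(j/s,\ j\bmod2,\ j^2/s^2)\mid j=0,\dots,s\}.
$$

Its first four generating points are affinely independent. Thus $T$ is a three-dimensional polytope with at most $s+1$ vertices, and it has at most $2s-2$ facets.

Every $(g,g',h)\in T$ satisfies

$$
h\le g,\qquad h-g^2\ge\bigl(g'-(g')^2\bigr)/s^2. \tag{4.2}
$$

The first inequality holds at each generating point. For the second, regard a convex combination as a distribution of $j$. Parity is 1-Lipschitz on the integers, so $\operatorname{Var}(j)\ge\operatorname{Var}(j\bmod2)$, which is the required inequality. It is an equality on the polygonal path joining consecutive generating points.

Define

$$
P=\{(g_0,\dots,g_L,h_1,\dots,h_L)\mid(g_{i-1},g_i,h_i)\in T,\ i=1,\dots,L\},
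$$

and define affine functions by

$$
w_L=g_L,\qquad w_{i-1}=h_i+(w_i-g_i)/s^2.
$$

Downward induction with (4.2) gives $g_i^2\le w_i\le g_i$ on $P$. Take $v=g_0$ and $w=w_0$.

For each $j=0,\dots,s^L$, start from $g_0=j/s^L$ and choose each triple $(g_{i-1},g_i,h_i)$ on the polygonal path. Then $g_i$ differs from $\pm sg_{i-1}$ by an integer, so it is a multiple of $s^{i-L}$. In particular, $g_L\in\{0,1\}$ and $w_L=g_L^2$. Equality in the second part of (4.2) now gives $w_0=g_0^2$. These $s^L+1$ points form $Z$. □

**Theorem 4.4.** *Let $p\ge8$, $n\ge11$ and $m\ge2n$. There is an instance of (MLFP) with these parameters for which every formulation of $E$ has size greater than*

$$
(m/n)^{n/2-5}.
$$

*Proof.* Put $L=\lfloor(n-9)/2\rfloor$ and $s=\lfloor m/n\rfloor+1$. Lemmas 4.2 and 4.3 give an instance with eight ratios and $2L+9$ variables that requires size at least $s^L+1$. If $n$ is even, add an unused coordinate in $[0,1]$ to $P$. The number of inequalities is then at most

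$$
L(2s-2)+18\le(n-9)\frac mn+18\le m.
$$

Repeat ratios and inequalities to reach exactly $p$ and $m$. Since $s>m/n$ and $L\ge n/2-5$, the bound follows. □

Finally, we show that the block order in Theorem 2.2 cannot be lowered. The obstruction is an infinitesimal form of the neighborliness used in [2, 9].

**Theorem 4.5.** *For every $p\ge3$ there is an instance of (MLFP) on a box for which every formulation of $E$ contains a block of order at least $\lfloor(p+3)/2\rfloor$.*

*Proof.* By repeating a ratio, it suffices to treat $p=2k-1$ with $k\ge2$. Let $x(r)=(r^{-1},\dots,r^{-p})^T$ and $Jx=(0,x_1,\dots,x_{p-1})^T$. Then $(r\,\mathrm{Id}-J)x(r)=\mathbf e$, the first unit vector. Write

$$
(r-t)^{2k}/r^p=r+c_0(t)+c(t)^Tx(r), \tag{4.3}
$$

and put $\mu(r,t)^T=c(t)^T(r\,\mathrm{Id}-J)^{-1}$. The affine function $\ell_t(x,r)=r+c_0(t)+c(t)^Tx$ satisfies

$$
\ell_t(x,r)=(r-t)^{2k}/r^p+\mu(r,t)^T(rx-Jx-\mathbf e). \tag{4.4}
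$$

Differentiating (4.3) in $r$ at $r=t=1$ gives $\mu(1,1)^T\mathbf 1=1$. Hence the matrix

$$
W=\mathrm{Id}+\mathbf 1\bigl(\mu(1,1)-\mathbf 1/p\bigr)^T
$$

satisfies $\det W=1$, $W\mathbf 1=\mathbf 1$ and $\mu(1,1)^TW^{-1}=\mathbf 1^T/p$. Choose an open interval $I_1\subset(0,\infty)$ containing $1$ such that $\mu(r,t)^TW^{-1}>0$ for $r,t\in I_1$.

Take the entries of $W(Jx+\mathbf e)$ as numerators and those of $Wx$ as denominators. All of them equal $1$ at $x=\mathbf 1$. Let $D$ be a small box centered there, on which the denominators are positive and $\Psi(x)\in I_1$. For $t\in I_1$, (4.4) gives $\ell_t(x,\Psi(x))\ge0$. Since $\ell_t$ increases in $r$, it is nonnegative on $E$.

The curve $(x(r),r)$ lies in $E$ for $r$ near $1$. Apply Lemma 3.1 to this curve and to $\ell_t$, with $t$ regular. By (4.3), every term of (3.1) vanishes at $t$ to order at least $2k\ge4$. By (a), the elementary terms vanish identically. Consequently, some block has

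$$
RA^{(l)}(t)=0\quad(0\le l<k),\qquad RA^{(k)}(t)\ne0. \tag{4.5}
$$

Let $\varrho_l$ be the rank of $[A,\dots,A^{(l)}]$ near $t$, which is constant by (b). Clearly $\varrho_0>0$. Suppose $\varrho_l=\varrho_{l-1}$ for some $1\le l\le k$. Near $t$, the columns of $A^{(l)}$ are then smooth combinations of the columns of $A,\dots,A^{(l-1)}$. By differentiation the same holds for $A^{(k)}$, contradicting (4.5). Hence $\varrho_k\ge k+1$, and the block has order at least $k+1$. □

## 5 Examples and Scope

Table 1 evaluates the proved bounds on three instances. The first two rows use Lemmas 4.2 and 4.3, and the third uses Theorem 4.1.

Table 1: Lower bounds on the size of a formulation.

| $(p,m,n)$ | Construction | Size at least |
|---|---|---|
| $(8,96,49)$ | $s=3,\ L=20$ | $3^{20}+1$ |
| $(8,196,29)$ | $s=10,\ L=10$ | $10^{10}+1$ |
| $(64,188,94)$ | unit cube, $\nu=30$ | $2^{30}$ |

**Remark 5.1.** Shrinking the image space box does not lower these bounds. All ratios equal $r$ along $\Gamma_z$, and the interval in Lemma 3.3 is arbitrary. The lower bounds of Theorems 4.1 and 4.4 therefore remain true when the ratios are restricted to any box $[\underline r,\bar r]^p$ with $1/2\le\underline r<\bar r\le1$.

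**Remark 5.2.** For the union of the arcs $\Gamma_z([0,1])$ in Theorem 4.1 or Lemma 4.2, the least size lies between $|Z|$ and $6|Z|$. Lemma 3.3 covers this subset of $E$, and each quartic arc needs only one block of order three. For these sets, treating every arc separately is optimal to within a factor of six.

**Remark 5.3.** Exactness is essential. Let $r_0<\dots<r_K$ be a grid of step $\epsilon$ covering the range of $\Psi$. The union of the polyhedra

$$
\{(x,r)\mid x\in D,\ f_i(x)\le r_jq_i(x)\ (i=1,\dots,p),\ r\ge r_{j-1}\},\qquad j=1,\dots,K,
$$

contains $E$, and each of its points satisfies $r\ge\Psi(x)-\epsilon$. Our theorems give no lower bound for such approximations, or for the time needed to solve (MLFP).

## 6 Conclusion

The linear relaxation of [17] can always be strengthened to an exact semidefinite description of the convex envelope, with matrices of order at most $\lfloor(p+3)/2\rfloor$. This order is optimal for $p\ge3$. For $p\ge8$, $n\ge11$ and $m\ge2n$, the logarithm of the worst-case size is

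$$
\tfrac n2\log(m/n)+O(n+p+\log m),
$$

and neither finite branching nor additional elementary cones change this estimate. The worst-case size for $3\le p\le7$ remains open. So does the existence of formulations of size polynomial in $n$ when $p\ge3$ is fixed and $D$ is a box.
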